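# Linear Bandits with Predicted Contexts: A Tight Statistical and Computational Regret Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two-armed linear contextual bandits in which the agent sees only an unbiased prediction of each context and the covariance of the prediction error. Guo, Xu and Murphy obtained regret $\tilde O(dT^{2/3})$ in this model, where $d$ is the dimension and $T$ the horizon, and left the optimal rate open. We determine the optimal exponent of $T$ with and without a limit on computation. With unlimited computation, the minimax regret is $\tilde\Theta(\sqrt{dT})$. In polynomial time, a localized gradient method achieves $\tilde O(dT^{12/19})$. We then show that $12/19$ is optimal under a standard cryptographic assumption: a polynomial-time algorithm with regret $\mathrm{poly}(d)\,T^{12/19-\varepsilon}$ would learn $m$-bit parities with constant noise in time $2^{O(\sqrt m)}$.

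## I. Introduction

A contextual bandit algorithm uses side information to choose actions and learns from the resulting rewards. In many applications, the side information is itself the output of a predictor. A mobile health system, for example, decides whether to intervene from an estimate of a user's stress, while the effect of the intervention depends on the actual stress.

Regressing rewards on predicted contexts gives biased estimates. The classical correction subtracts the error covariance from the design matrix (Fuller, 1987). It requires that observations be selected independently of their errors. A bandit algorithm, however, wants to explore where the predicted context makes the actions look equally good, and this selection depends on the error.

*Related Works:* Kirschner and Krause (2019) give the agent the distribution of the context in each round. Kim et al. (2023) study Gaussian features with Gaussian noise. Both obtain $\sqrt T$ regret against a benchmark that also lacks the true context.

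Guo, Xu and Murphy (2024) introduced the model studied here, in which the contexts are arbitrary and only two moments of the errors are known. Their importance-weighted algorithm has regret $\tilde O(dT^{2/3})$, with high probability, against the best action for the true context. They assume that the error changes the reward gap by at most a fraction $\rho<1$ of its size. Liu, Yin and Wang (2023) obtain $\sqrt T$ regret under a related misspecification condition, but need $\rho=\tilde O(1/d)$.

| Reference | Setting | Running time | Regret |
|---|---|---|---|
| Chu et al. (2011) | Exact contexts | Polynomial | $\tilde O(\sqrt{dT})$ |
| Guo et al. (2024) | Predicted contexts | Polynomial | $\tilde O(dT^{2/3})$ |
| **Theorem III.1** | Predicted contexts | Unlimited | $\tilde\Theta(\sqrt{dT})$ |
| **Theorem IV.1** | Predicted contexts | Polynomial | $\tilde O(dT^{12/19})$ |
| **Theorem V.1** | Predicted contexts | Polynomial | $\mathrm{poly}(d)T^{12/19-\varepsilon}$ is impossible |

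*Table I: Regret bounds for two actions. The last row assumes hardness of learning parity with noise (LPN).*

*Motivation and Problem Setting:* Guo et al. leave open whether $T^{2/3}$ is optimal. Exponential weights over a net of policies achieves $\sqrt T$ by a short argument, but takes time exponential in $d$. Our main concern is therefore the best rate for efficient algorithms. We show that it lies strictly between the two.

*Challenges and Novelty:* Rounds with small gaps are cheap to explore, but they need not identify the reward parameter. We use a perceptron-like update in which the unobserved label term is replaced by the covariance-corrected regression gradient of Cesa-Bianchi, Shalev-Shwartz and Shamir (2011). This controls mistakes without identifying the parameter. To limit selection bias, we screen rounds by their known covariance and then apply a slowly varying weight.

The lower bound hides a conjunction behind noisy parities. Related ideas appear in hardness results for noisy classification (Kalai et al., 2008; Feldman, 2011; Chen et al., 2020). The new difficulty is that the errors must be exactly unbiased, with an announced covariance. These constraints force the rewards to leak the secret. We confine the leak to rounds in which it is expensive to observe.

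The exponent balances three costs:

- Estimating the parameter to accuracy $\gamma$ by uniform exploration costs $\gamma^{-2}$.
- Erring on a fraction $\beta$ of rounds with gap $\gamma$ costs $T\gamma\beta$.
- Correcting those errors can require detecting a signal of size $\gamma\beta^2$ on rounds with gap $\gamma\beta^{-2}$, which costs $\gamma^{-1}\beta^{-6}$.

All three equal $T^{12/19}$ when $\beta=T^{-1/19}$ and $\gamma=\beta^6$.

## II. Problem Setting

The environment fixes unknown contexts $x_1,\dots,x_T\in\mathbb R^d$ and parameters $\theta_0,\theta_1\in\mathbb R^d$. The error $\epsilon_t$ is independent of the past, with mean zero and known covariance $\Sigma_t$. Its law is otherwise unknown and may vary with $t$.

> **Setting 1: Bandits with predicted contexts.** For $t=1,\dots,T$:
> 1. The agent observes $\tilde x_t=x_t+\epsilon_t$.
> 2. It chooses $a_t\in\{0,1\}$.
> 3. It receives $r_t$, whose mean given the past, $\epsilon_t$ and $a_t$ is $\langle\theta_{a_t},x_t\rangle$.

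Write $\delta=\theta_1-\theta_0$, $\Delta_t=\langle\delta,x_t\rangle$ and $z_t=\langle\delta,\tilde x_t\rangle$. We use the following assumptions of Guo et al., with the bounds normalized to one. The first implies their additional moment conditions, with constants at most $d^2$.

**Assumption II.1.** $\|\theta_0\|,\|\theta_1\|\le1$, and almost surely $\|\tilde x_t\|\le1$ and $|r_t|\le1$.

**Assumption II.2.** For some $\rho\in[0,1)$, $|\langle\delta,\epsilon_t\rangle|\le\rho|\Delta_t|$ almost surely.

**Assumption II.3.** $\frac1t\sum_{i\le t}x_ix_i^\top\succeq(\lambda_0/d)\,\mathbb I$ for all $t\ge\sqrt T$.

The agent knows $T\ge2$, $\rho$ and $\lambda_0$. Put $\kappa=1/(1-\rho)$, $\|u\|_\Sigma^2=u^\top\Sigma u$ and $\operatorname{sgn}(0)=1$. The first two assumptions imply
$$
y_t:=\operatorname{sgn}(\Delta_t)=\operatorname{sgn}(z_t),\qquad \|\delta\|_{\Sigma_t}\le|\Delta_t|\le\kappa|z_t|,\qquad \|\Sigma_t\|\le1. \tag{1}
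$$

### A. Cumulative Regret

The benchmark knows the true context and plays $a_t^*=(1+y_t)/2$. We study the expected regret
$$
R_T=\mathbb E\sum_{t=1}^T|\Delta_t|\,\mathbf 1\{a_t\ne a_t^*\}.
$$

## III. Regret with Unlimited Computation

The statistical rate follows from standard tools. By (1), a policy whose parameter is close to $\delta$ errs only when the true gap is small. It therefore suffices to run Exp4 (Auer et al., 2002) over a net.

**Theorem III.1.** *Under Assumptions II.1 and II.2, there is an algorithm with*
$$R_T\le4\sqrt{dT\log(5\kappa T)}+1.$$
*If $T\ge d^2$ and $\lambda_0\le1/2$, every algorithm has $R_T\ge\sqrt{dT}/20$ on some instance satisfying Assumptions II.1–II.3.*

The proof is in Appendix B.

## IV. Localized Gradient Descent for Predicted Contexts

Let $Y_t=2(2a_t-1)r_t$. When $a_t$ is drawn uniformly, $Y_t$ has conditional mean $\Delta_t$.

> **Algorithm 1: Localized gradient descent**, with parameters $T_0,\gamma,W,\eta,p$.
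>
> Play uniformly for $T_0$ rounds and compute
> $$\bar\delta=\Big(\sum_{t\le T_0}(\tilde x_t\tilde x_t^\top-\Sigma_t)\Big)^{-1}\sum_{t\le T_0}Y_t\tilde x_t,$$
> with $\bar\delta=0$ if the matrix is singular. Set $\delta_{T_0+1}=\bar\delta$. For $t>T_0$:
> 1. Compute $\hat y_t=\operatorname{sgn}\langle\delta_t,\tilde x_t\rangle$ and
> $$w_t=\mathbf 1\{\|\bar\delta\|_{\Sigma_t}\le3\kappa\gamma\}\,\big(1-|\langle\bar\delta,\tilde x_t\rangle|/W\big)_+.$$
> 2. Draw $\chi_t\sim\mathrm{Bernoulli}(p)$. If $\chi_tw_t>0$, play uniformly. Otherwise play $(1+\hat y_t)/2$.
> 3. Form
> $$g_t=w_t\Big[\hat y_t\tilde x_t+\eta\Big((\tilde x_t\tilde x_t^\top-\Sigma_t)\delta_t-\frac{\chi_t}{p}Y_t\tilde x_t\Big)\Big].$$
> 4. Let $\delta_{t+1}$ be the projection of $\delta_t-\frac{\gamma}{9\eta}\sqrt{p/T}\,g_t$ onto the ball of radius $\gamma$ around $\bar\delta$.

The algorithm solves one linear system and otherwise uses $O(d^2)$ operations per round.

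### A. Regret Analysis

The regret comes from the pilot rounds, later exploration, and mistakes of $\hat y_t$:
$$
R_T\le2T_0+\mathbb E\underbrace{\sum_{t>T_0}|\Delta_t|\mathbf 1\{\chi_tw_t>0\}}_{R_{\rm exp}}+\mathbb E\underbrace{\sum_{t>T_0}|\Delta_t|\mathbf 1\{\chi_tw_t=0,\ \hat y_t\ne y_t\}}_{R_{\rm mis}}. \tag{2}
$$
The first lemma controls the pilot, which is the classical measurement error estimator. Let $L=23(d/\lambda_0)\sqrt{\log T}$.

**Lemma IV.1.** *Under Assumptions II.1 and II.3, if $T_0\ge\max\{\sqrt T,L^2\}$, then $\|\bar\delta-\delta\|\le L/\sqrt{T_0}$ with probability at least $1-4/T$.*

The next lemma bounds the other two terms and does not use Assumption II.3.

**Lemma IV.2.** *Let Assumptions II.1 and II.2 hold, with $\gamma\le2$, $W\in[2\gamma,\infty]$ and $\eta\ge1$. Conditionally on any pilot history with $\|\bar\delta-\delta\|\le\gamma$,*
$$
\mathbb ER_{\rm exp}\le2pT\min\{1,\kappa W\},
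$$
$$
\mathbb ER_{\rm mis}\le\kappa\left(9\gamma\eta\sqrt{\frac Tp}+\frac T{4\eta}+\frac{6\kappa\gamma^2(1+6\eta\kappa\gamma)T}{W}\right).
$$

The three terms in the last bound are the optimization error, the cost of the missing label, and the selection bias. A wider band reduces the bias but makes exploration more expensive. Combining the lemmas gives the upper bound.

**Theorem IV.1.** *Under Assumptions II.1–II.3, Algorithm 1 with*
$$
T_0=\lceil\kappa LT^{12/19}\rceil,\quad \gamma=\sqrt{L/\kappa}\,T^{-6/19},\quad W=\kappa LT^{-4/19},\quad \eta=T^{7/19},\quad p=T^{-3/19}/\kappa
$$
*satisfies*
$$
R_T=O\!\left(\frac{d\sqrt{\log T}}{\lambda_0(1-\rho)}\,T^{12/19}\right).
$$
*Without Assumption II.3, the choice $T_0=0$, $\gamma=2$, $W=\infty$, $\eta=1/p=T^{1/5}$ gives $R_T\le21\kappa T^{4/5}$.*

The proofs are in Appendix C.

## V. A Matching Lower Bound for Polynomial-Time Algorithms

An LPN sample with secret $s\in\mathbb F_2^m$ and bias $\nu$ is a pair $(\mathbf a,\mathbf y)$. Here $\mathbf a$ is uniform in $\mathbb F_2^m$, and $\mathbf y\in\{\pm1\}$ has conditional mean $\nu(-1)^{\langle s,\mathbf a\rangle}$.

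**Assumption V.1.** For some constant $\nu\in(0,1)$, no algorithm running in time $2^{O(\sqrt m)}$ recovers a uniform secret from independent samples with probability at least $1/2$ for all large $m$.

This level of hardness is used in cryptography (Yu and Zhang, 2016). For comparison, the algorithm of Blum, Kalai and Wasserman (2003) takes time $2^{O(m/\log m)}$.

### A. A Hidden Conjunction

Let $m=k^2$ and $d=1+k(2^k-1)$. Split the secret into blocks $s_1,\dots,s_k\in\mathbb F_2^k$. We assume that all blocks are nonzero, which holds with probability $1-o(1)$. An object is *public* if it does not depend on $s$ and can be computed in time polynomial in $d$.

A *seed* $\omega=(\omega_{j,i})_{j\le k,\,i\le5}$ consists of independent uniform vectors in $\mathbb F_2^k$. For $j\le k$ and nonzero $u\in\mathbb F_2^k$, define
$$
\Phi_{j,u}(\omega)=\begin{cases}1&\text{if }\langle u,\omega_{j,i}\rangle=0\text{ for all }i\le5,\\-1/31&\text{otherwise.}\end{cases}
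$$
Let $v\in\mathbb R^{d-1}$ equal $1/k$ on the coordinates $(j,s_j)$ and zero elsewhere, so that $\|v\|^2=1/k$. Put
$$
\bar v=(1,v),\qquad S=\langle v,\Phi\rangle,\qquad A=\{S=1\},\qquad h=\prod_{j\le k}\Phi_{j,s_j}.
$$
The event $A$ has probability $32^{-k}$, and $h$ is a function of $S$. On $A$ we have $h=1$. Outside $A$ we have $|h|\le1/31$ and $-1/31\le S\le1-1/k$.

**Lemma V.1.** *For $k\ge2$:*

1. *$\mathbb E\Phi=0$, $\mathbb E\Phi\Phi^\top=\mathbb I/31$ and $\mathbb E[hS]=0$.*
2. *The law of $S$ is public, and $\mathbb E[\varphi(S)\Phi]=k\,\mathbb E[\varphi(S)S]\,v$ for every function $\varphi$.*
3. *An LPN sample can be converted efficiently into a pair $(\omega,\mathbf y)$ with $\omega$ uniform and $\mathbb E[\mathbf y\mid\omega]=\nu h$.*

### B. The Hard Instance

Fix an integer $N\ge40$ and let $k$ be sufficiently large given $N$. Put
$$
J=Nk,\qquad D_l=8(5/4)^l,\qquad B=D_J.
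$$
Then $B\ge d^{N/7}$ and $D_{2J}=B^2/8$. A *class* is a pair $c=(\iota,l)\in\{\pm1\}\times\{0,\dots,2J\}$, with value $\mu_c=\iota D_l$. We call $c_*=(-1,2J)$ the *sink*.

The next lemma is the main construction. It splits a public distribution into secret classes whose covariances nearly agree.

**Lemma V.2.** *There is a joint law of a tag, a seed $\omega$, signs $\sigma,\sigma'$, a point $b=(\zeta,V)\in\mathbb R\times\mathbb R^{d-1}$ and a class $c$ with the following properties, where $Z=\langle\bar v,b\rangle$.*

1. *The tag, seed and signs are independent. The tag has a public law, and the others are uniform. The point $b$ is a public function of them, with $|\zeta|\le B^2$ and $\|V\|\le2\sqrt d$.*
2. *There are two core tags $\iota=\pm1$, each of probability $\beta\ge3/(dB)$. Given core tag $\iota$, the seed and the signs, $\mu_c$ has mean $\iota(9-K_\iota h)$ for a public $K_\iota\in[18,19]$. Its sign is $-\iota$ exactly on $A$. For every other tag, the conditional mean of $\mu_c$ is a public constant.*
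3. *$\mathbb E[Z\mid c]=\mu_c$ and $1/(20k)\le Z/\mu_c\le1.7$.*
4. *$\operatorname{Cov}(b\mid c)=\Sigma_\circ+Q_c$, where $\Sigma_\circ$ is public and $0\preceq Q_c\preceq dB^{-2}\mathbb I$. Moreover, $Q_c\bar v=0$ unless $c=c_*$.*

We equalize the covariances by adding noise. Set
$$T=\lceil B^{19}\rceil,\qquad \gamma=B^{-6},\qquad \tau=d^{-3},\qquad \Gamma=\operatorname{diag}(\gamma,1/d,\dots,1/d).$$
Let $\theta_0=0$ and $\theta_1=\frac12(1,\gamma d\,v)$, and let rewards take values in $\{\pm1\}$.

In odd rounds there is no error, and the context cycles through the $2(d-1)$ vectors $\frac12(-1,\pm e_i)$. In each even round, draw a fresh pair $(b,c)$ from Lemma V.2. Also draw independent copies $G_1,G_2$ of the bounded, nearly Gaussian vector in Fact A.4. Set
$$
\xi=Q_c^{1/2}G_1,\qquad \xi'=(\tau^2\mathbb I-Q_c)^{1/2}G_2,
$$
$$
x_t=\Gamma\big(\mathbb E[b\mid c]+\xi\big),\qquad \tilde x_t=\Gamma(b+\xi+\xi'). \tag{3}
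$$

**Lemma V.3.** *Conditionally on the pairs $(c,\xi)$ of all even rounds, this is an instance of Setting 1 with public covariances. It satisfies Assumptions II.1–II.3 with $\kappa=40k$ and $\lambda_0=1/16$.*

### C. Reduction from LPN

Define a *simulated process* as follows. Even rounds show $\Gamma(b+\tau G)$, where $G$ is an independent standard Gaussian vector. Action 1 has mean reward $\gamma\mu_c/2$ in even rounds and $-1/4$ in odd rounds. Action 0 has mean zero.

**Lemma V.4.** *The tags, seeds, observations and rewards of the simulated process can be generated from $T$ LPN samples in time polynomial in $d$ and $T$. If an algorithm has expected regret at most $B^{12}/d^{11}$ on the hard instance, its transcripts in the two processes, including tags and seeds, have total variation distance $o(1)$.*

An algorithm with small regret must also recognize $A$ on most core rounds, and this reveals the secret. Together with Lemmas V.3 and V.4, this gives the lower bound.

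**Theorem V.1.** *Under Assumption V.1, there are no constants $C,\varepsilon>0$ and no algorithm running in time polynomial in $d,T,\kappa,1/\lambda_0$ such that*
$$
R_T\le(d/\lambda_0)^C\,e^{C\kappa}\,T^{12/19-\varepsilon}
$$
*on every instance satisfying Assumptions II.1–II.3.*

The proofs are in Appendix D.

## VI. Final Remarks

The rate $T^{2/3}$ is suboptimal for bandits with predicted contexts. The statistical exponent is $1/2$, and under Assumption V.1 the polynomial-time exponent is $12/19$.

The computational lower bound uses $1-\rho=\Theta(1/\log d)$. It rules out guarantees with even exponential dependence on $1/(1-\rho)$, but it does not cover algorithms designed for one fixed $\rho$. We also do not know whether the exponent $4/5$ is optimal in polynomial time when Assumption II.3 is dropped.

## References

- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
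- A. Blum, A. Kalai and H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. *J. ACM*, 2003.
- S. Bubeck and N. Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Found. Trends Mach. Learn.*, 2012.
- N. Cesa-Bianchi, S. Shalev-Shwartz and O. Shamir. Online learning of noisy data. *IEEE Trans. Inf. Theory*, 2011.
- S. Chen, F. Koehler, A. Moitra and M. Yau. Classification under misspecification: Halfspaces, generalized linear models, and evolvability. *NeurIPS*, 2020.
- W. Chu, L. Li, L. Reyzin and R. Schapire. Contextual bandits with linear payoff functions. *AISTATS*, 2011.
- V. Feldman. Distribution-independent evolvability of linear threshold functions. *COLT*, 2011.
- W. Fuller. *Measurement Error Models*. Wiley, 1987.
- Y. Guo, Z. Xu and S. Murphy. Online learning in bandits with predicted context. *AISTATS*, 2024. arXiv:2307.13916.
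- A. Kalai, A. Klivans, Y. Mansour and R. Servedio. Agnostically learning halfspaces. *SIAM J. Comput.*, 2008.
- J. Kim, S. Yun, M. Jeong, J. Nam, J. Shin and R. Combes. Contextual linear bandits under noisy features: Towards Bayesian oracles. *AISTATS*, 2023.
- J. Kirschner and A. Krause. Stochastic bandits with context distributions. *NeurIPS*, 2019.
- C. Liu, M. Yin and Y.-X. Wang. No-regret linear bandits beyond realizability. *UAI*, 2023.
- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.
- Y. Yu and J. Zhang. Cryptography with auxiliary input and trapdoor from constant-noise LPN. *CRYPTO*, 2016.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## Appendix A. Preliminaries

**Fact A.1** (Bubeck and Cesa-Bianchi, 2012, Theorem 4.2, rescaled). With two actions, $n$ experts and rewards in $[-1,1]$, the expected total reward of Exp4 is at least that of any fixed expert minus $4\sqrt{T\log n}$.

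**Fact A.2** (Pinelis, 1994, Theorem 3.5). Consider $n$ martingale differences in a Hilbert space, each of norm at most $c$. Their sum has norm exceeding $u$ with probability at most $2\exp(-u^2/(2nc^2))$.

**Fact A.3.** Two laws on $\{\pm1\}$ with means $\mu,\mu'\in[-\frac12,\frac12]$ satisfy $\mathrm{KL}\le\chi^2\le\frac43(\mu-\mu')^2$.

**Fact A.4.** There is a random vector in $\mathbb R^d$ with mean zero, covariance $\mathbb I$ and norm at most $2d$ that equals a standard Gaussian vector with probability at least $1-2de^{-d/2}$.

To construct it, replace each Gaussian coordinate $g$ with $|g|>\sqrt d$ by $\operatorname{sgn}(g)\,\mathbb E[g^2\mid |g|>\sqrt d]^{1/2}$. Mills' inequality bounds this conditional second moment by $d+2$.

## Appendix B. Proof of Theorem III.1

Take a $1/(\kappa T)$-net of the ball of radius 2, with at most $(5\kappa T)^d$ points. A point $u$ defines the expert that plays 1 when $\langle u,\tilde x_t\rangle\ge0$. The expert nearest to $\delta$ errs only when $|z_t|\le1/(\kappa T)$. By (1), its regret is at most 1. Fact A.1 gives the upper bound.

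The lower bound is the usual one for exact contexts, as in Chu et al. (2011). Let $\epsilon_t=0$ and let $x_t$ cycle through the standard basis. Take rewards in $\{\pm1\}$, $\theta_0=0$, and $\theta_1$ uniform on $\{\pm\frac14\sqrt{d/T}\}^d$. All three assumptions hold because $T\ge d^2$.

Each context appears at most $2T/d$ times. By Fact A.3, flipping one coordinate of $\theta_1$ gives a transcript law at KL divergence at most $2/3$. Pinsker's inequality then shows that each action is wrong with probability at least $(1-1/\sqrt3)/2>1/5$. The average regret is therefore at least $\sqrt{dT}/20$. ∎

## Appendix C. Analysis of Algorithm 1

### 1. Proof of Lemma IV.1

Let $X$, $\hat X$ and $\hat b$ be the averages over $t\le T_0$ of $x_tx_t^\top$, $\tilde x_t\tilde x_t^\top-\Sigma_t$ and $Y_t\tilde x_t$. Put $e=\sqrt{2\log T/T_0}$. By Fact A.2, with probability at least $1-4/T$,
$$\|\hat X-X\|_F\le2e,\qquad\|\hat b-X\delta\|\le4e.$$
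The condition on $T_0$ gives $X\succeq(\lambda_0/d)\mathbb I$ and $2e\le\lambda_0/(2d)$. Hence
$$\|\bar\delta-\delta\|\le\frac{2d}{\lambda_0}\|\hat b-\hat X\delta\|\le\frac{16de}{\lambda_0}\le\frac L{\sqrt{T_0}}.\qquad∎$$

### 2. Proof of Lemma IV.2

If $w_t>0$, then $|z_t|\le W+\gamma\le2W$. By (1), $|\Delta_t|\le2\min\{1,\kappa W\}$, which gives the bound on $R_{\rm exp}$.

Let $\mathbb E_t$ denote expectation given the rounds before $t$. Put $u=\delta_t-\delta$, so that $\|u\|\le2\gamma$. We claim that
$$
\mathbb E_t\big[|z_t|\mathbf 1\{\hat y_t\ne y_t\}\big]\le\mathbb E_t\langle g_t,u\rangle+\frac1{4\eta}+\frac{6\kappa\gamma^2(1+6\eta\kappa\gamma)}W. \tag{4}
$$

Suppose first that $\|\bar\delta\|_{\Sigma_t}>3\kappa\gamma$. Then (1) gives $|\Delta_t|>2\kappa\gamma$ and $|z_t|>2\gamma$. Thus $\hat y_t=y_t$. Since $g_t=0$, (4) holds.

Suppose instead that $\|\bar\delta\|_{\Sigma_t}\le3\kappa\gamma$. Averaging over $\chi_t$, the action and the reward gives
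$$
\mathbb E_t\langle g_t,u\rangle=\mathbb E_t\big[w_t(\hat y_t-y_t)\langle u,\tilde x_t\rangle\big]+\mathbb E_t[w_t\Psi], \tag{5}
$$
where
$$
\Psi=y_t\langle u,\tilde x_t\rangle+\eta\Big(\langle u,\tilde x_t\rangle\big(\langle\delta_t,\tilde x_t\rangle-\Delta_t\big)-u^\top\Sigma_t\delta_t\Big).
$$

On a mistake, $\langle\delta_t,\tilde x_t\rangle$ and $z_t$ have opposite signs, so $(\hat y_t-y_t)\langle u,\tilde x_t\rangle\ge2|z_t|$. Both numbers lie within $\gamma$ of $\langle\bar\delta,\tilde x_t\rangle$. Hence $|\langle\bar\delta,\tilde x_t\rangle|\le\gamma$ and $w_t\ge1/2$. The first term on the right of (5) therefore dominates the left side of (4).

For the second term, $y_t$ is deterministic and the error is unbiased, so
$$\mathbb E_t\Psi=y_t\langle u,x_t\rangle+\eta\langle u,x_t\rangle^2\ge-\frac1{4\eta}.$$
The weight is a $1/W$-Lipschitz function of $\langle\bar\delta,\tilde x_t\rangle$, so its standard deviation is at most $3\kappa\gamma/W$. Next,
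$$\langle\delta_t,\tilde x_t\rangle-\Delta_t=\langle u,x_t\rangle+\langle\delta_t,\epsilon_t\rangle$$
has $L^2$ norm at most $2\gamma+(3\kappa\gamma+\gamma)\le6\kappa\gamma$. Since $|\langle u,\tilde x_t\rangle|\le2\gamma$, the standard deviation of $\Psi$ is at most $2\gamma(1+6\eta\kappa\gamma)$. Now (4) follows from
$$\mathbb E_t[w_t\Psi]=\mathbb E_tw_t\,\mathbb E_t\Psi+\operatorname{Cov}_t(w_t,\Psi)$$
and the Cauchy–Schwarz inequality.

Finally, $\|\delta_t\|\le6$ and $\|\tilde x_t\tilde x_t^\top-\Sigma_t\|\le1$, so $\mathbb E_t\|g_t\|^2\le81\eta^2/p$. With step size $\alpha=\frac\gamma{9\eta}\sqrt{p/T}$, the projected gradient inequality (Zinkevich, 2003) gives
$$
\mathbb E\sum_{t>T_0}\langle g_t,\delta_t-\delta\rangle\le\frac{\gamma^2}{2\alpha}+\frac\alpha2\sum_{t>T_0}\mathbb E\|g_t\|^2\le9\gamma\eta\sqrt{T/p}.
$$
Sum (4) and use $|\Delta_t|\le\kappa|z_t|$. ∎

### 3. Proof of Theorem IV.1

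If $T_0\ge T$, the first bound is trivial. Otherwise $L/\sqrt{T_0}\le\gamma\le1$, and the conditions of both lemmas hold. Failure of the pilot contributes at most 8 to the regret. The remaining terms in (2) are bounded using
$$
pT\kappa W=\kappa LT^{12/19},\qquad \gamma\eta\sqrt{T/p}=\sqrt L\,T^{12/19},\qquad T/\eta=T^{12/19},
$$
$$
\kappa\gamma^2T/W=T^{11/19}/\kappa,\qquad \eta\kappa\gamma=\sqrt{\kappa L}\,T^{1/19}.
$$
Their total is $O(\kappa LT^{12/19})$. For the second bound, $\bar\delta=0$ lies within distance 2 of $\delta$, so Lemma IV.2 applies directly. ∎

## Appendix D. The Computational Lower Bound

### 1. Proof of Lemma V.1

Each coordinate of $\Phi$ equals 1 with probability $1/32$, so it has mean zero and variance $1/31$. Different blocks are independent. Coordinates within a block are pairwise independent, because distinct nonzero vectors over $\mathbb F_2$ are linearly independent. This proves part 1.

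The $k$ secret coordinates are i.i.d. with a public law, and each other coordinate is independent of them. Hence $\mathbb E[\varphi(S)\Phi]$ is a multiple of $v$. Taking its inner product with $v$ proves part 2.

For part 3, choose independent uniform nonempty sets $\Lambda_j\subseteq\{1,\dots,5\}$. Draw $\omega$ uniformly subject to $\sum_{i\in\Lambda_j}\omega_{j,i}=\mathbf a_j$ for every block $j$. Since $\mathbf a$ is uniform, $\omega$ is uniform and independent of these sets. The claim follows from
$$\Phi_{j,u}=\frac1{31}\sum_{\Lambda\ne\emptyset}(-1)^{\langle u,\sum_{i\in\Lambda}\omega_{j,i}\rangle}.\qquad∎$$

### 2. Proof of Lemma V.2

Put
$$
q=\frac1{4J+2},\qquad\beta=\frac{q^2}{1000kB},\qquad\lambda=\frac{8\beta}B=\frac{q^2}{125kB^2}.
$$
For large $k$, we have $1/q\le d$, $\beta\ge3/(dB)$ and $\lambda/q\le\beta$. Every class will have probability $q$. Define its *flux* by
$$f_c=\mathbb E\big[(\mu_c-\zeta)\langle v,V\rangle\,\mathbf 1\{\text{class}=c\}\big].$$
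We will make the flux equal to $\lambda$ outside the sink.

Let $e_0,\dots,e_{2J}$ be the standard basis of $\mathbb R^{2J+1}$, and put
$$\partial_i=\frac{e_{i+1}-e_i}{D_{i+1}-D_i}.$$

**Step 1: Core tags.** Put $\zeta_*=1-1/(2k)$, $K_+=18$ and $K_-=18+(2J+1)32^k\lambda/\beta$. For large $k$, $K_-\le19$. Core tag $\iota$ has probability $\beta$, with
$$b=\iota(\zeta_*,-\Phi),\qquad M_\iota=\iota(9-K_\iota h).$$
Both $Z$ and $M_\iota$ have sign $\iota$ outside $A$ and sign $-\iota$ on $A$. Moreover, $1/(2k)\le|Z|\le2$ and $8\le|M_\iota|\le10$. Since $D_0=8$ and $D_1=10$, we can randomize between the classes $(\operatorname{sgn}M_\iota,0)$ and $(\operatorname{sgn}M_\iota,1)$ so that $\mu_c$ has conditional mean $M_\iota$.

For each seed, exactly one core tag sends its mass to classes of sign $\iota$. Relative to the uniform law of the seed, the densities received by those classes form the vector
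$$
\tfrac\beta2(e_0+e_1)+\beta\varphi_\iota(S)\,\partial_0,\qquad|\varphi_\iota|\le1. \tag{6}
$$

Let $f^\circ_{\iota,l}$ be the core contribution to the flux. It vanishes for $l\ge2$ and has magnitude at most $11\beta$. At core tag $\iota$,
$$(M_\iota-\zeta)\langle v,V\rangle=(K_\iota h-9+\zeta_*)S.$$
This has mean zero by Lemma V.1, and it equals $K_\iota-9+\zeta_*$ on $A$. Classes of sign $\iota$ receive tag $\iota$ outside $A$ and tag $-\iota$ on $A$. Therefore
$$
f^\circ_{\iota,0}+f^\circ_{\iota,1}=\beta\,32^{-k}(K_{-\iota}-K_\iota)=\iota(2J+1)\lambda. \tag{7}
$$

**Step 2: Transfer tags.** For $0\le i<2J$, define
$$F_{\iota,i}=\sum_{l\le i}(f^\circ_{\iota,l}-\lambda).$$
Then $|F_{\iota,0}|\le12\beta$. By (7), $|F_{\iota,i}|\le\lambda/q$ for $i\ge1$.

Put $i^*=i-1$ for $i\ge1$ and $0^*=2$. Let $\alpha^i$ be the vector supported on $\{i,i+1,i^*\}$ with
$$
\alpha^i_i=-\frac1{D_i-D_{i^*}},\qquad\alpha^i_{i+1}=\frac1{D_{i+1}-D_{i^*}},\qquad\alpha^i_{i^*}=-\alpha^i_i-\alpha^i_{i+1}.
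$$
The vectors $\alpha^i$ and, for $i\ge1$, $\partial_i-\partial_{i-1}$ are orthogonal to both $(1)_l$ and $(D_l)_l$. Their entries have magnitude at most $5/D_i$ and $9/D_i$, respectively.

Transfer tag $(\iota,i)$ has probability $q/D_i^2$ and point $b=(\iota D_{i^*},\sigma\Phi)$. For $l\in\{i,i+1,i^*\}$, assign it to class $(\iota,l)$ with probability
$$
\frac13+\frac{D_i^2}q\Big[31k\,\iota F_{\iota,i}\,\sigma S\,\alpha^i_l+\mathbf 1\{1\le i\le J\}\,\beta\varphi_\iota(S)(\partial_i-\partial_{i-1})_l\Big]. \tag{8}
$$
The deviation from $1/3$ is at most
$$155kD_i|F_{\iota,i}|/q+9\beta B/q\le0.155+0.01.$$
The orthogonality relations show that (8) is a probability vector. They also show that the conditional mean of $\mu_c$ is the public constant $\iota(D_i+D_{i+1}+D_{i^*})/3$.

Only the term containing $\sigma S$ in (8) contributes to the flux. Since $\mathbb ES^2=1/(31k)$, it adds $F_{\iota,i}$ to class $(\iota,i+1)$ and subtracts the same amount from class $(\iota,i)$. Together with (7), this gives
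$$
f_c=\lambda\quad(c\ne c_*),\qquad f_{c_*}=\lambda-\lambda/q. \tag{9}
$$
The tags added in Step 4 will contribute no flux.

**Step 3: Moments so far.** For a fixed class $c$, write
$$\mathbb E_c[\,\cdot\,]=q^{-1}\,\mathbb E[\,\cdot\;\mathbf 1\{\text{core or transfer tag, class }c\}].$$
A class receives mass from at most four transfer tags, and at most $\beta$ from the core tags. At transfer tag $(\iota,i)$ we have $|Z-\mu_c|\le0.7D_i$ and $Z/\mu_c\in[0.5,1.7]$. At core tags we have $|Z-\mu_c|\le10$. It follows that
$$
\mathbb E_c[1]\le\tfrac18,\qquad\mathbb E_c(Z-\mu_c)^2\le2,\qquad|\mathbb E_c[Z-\mu_c]|\le\tfrac12, \tag{10}
$$
where the last bound uses Cauchy–Schwarz.

After averaging over $\sigma$, the terms containing $\varphi_\iota$ in (6) and (8) telescope to $\beta\varphi_\iota\partial_J$. Since $VV^\top=\Phi\Phi^\top$ at all these tags,
$$
\mathbb E_c[VV^\top]=\frac{\pi_c}{31}\mathbb I+H_c,\qquad0\le\pi_c\le\frac18,\qquad\|H_c\|\le\frac{4\beta}{31qB}=\frac\lambda{62q}. \tag{11}
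$$
The bounds on $F_{\iota,i}$ and $\alpha^i$ give
$$|\mathbb E_c\langle v,V\rangle|\le\big(\beta+\tfrac58\cdot15\beta\big)/q\le11\beta/q.$$
By Lemma V.1, $\mathbb E_cV$ is a multiple of $v$. Hence
$$
\|\mathbb E_cV\|^2\le121k\beta^2/q^2\le\lambda/(50q). \tag{12}
$$

**Step 4: Filler tags.** For each class $c$, add a tag that always has class $c$. Its probability is $q\phi_c$, where $\phi_c=1-\mathbb E_c[1]\ge7/8$. Each class now has probability $q$, so the total mass is one. The point at this tag is
$$b=(\mu_c+\psi_1+\psi_2\sigma',\ \psi_3\sigma\Phi).$$
By symmetry of $\sigma$, it contributes nothing to the flux or to the mean of $V$. We choose its three constants as follows.

First, put $\ell_c=k\lambda/q-k\,v^\top H_cv$ and choose $\psi_3\ge0$ with $\phi_c\psi_3^2=1+31\ell_c-\pi_c$. Then $\psi_3\le1.1$ and
$$
\mathbb E[VV^\top\mid c]=(1/31+\ell_c)\mathbb I+H_c. \tag{13}
$$
Second, put $\psi_1=-\mathbb E_c[Z-\mu_c]/\phi_c$. Then $\mathbb E[Z\mid c]=\mu_c$ and $|\psi_1|\le4/7$.

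Third, choose $\psi_2\ge0$ so that
$$
\operatorname{Var}(Z\mid c)=3+2\lambda q^{-3}\mathbf 1\{c=c_*\}. \tag{14}
$$
By (10), the variance at $\psi_2=0$ is at most $2+2/7+\psi_3^2/(31k)<3$. Such a choice therefore exists, with $\psi_2\le1.9$.

Filler points satisfy $|Z-\mu_c|\le4\le|\mu_c|/2$. All the constants above are determined by expectations of functions of $S$ and the signs, so they are public. This proves parts 1–3.

**Step 5: Covariances.** Let $\Sigma_\circ$ be block diagonal with blocks $3-1/(31k)$ and $\mathbb I/31$. Put $Q_c=\operatorname{Cov}(b\mid c)-\Sigma_\circ$.

By Lemma V.1, $\operatorname{Cov}(V,Z\mid c)=\mathbb E[V(Z-\mu_c)\mid c]$ is a multiple of $v$. By (13), its inner product with $v$ is
$$
v^\top\mathbb E[VV^\top\mid c]\,v-\frac{f_c}q=\frac1{31k}+\frac{\lambda-f_c}q.
$$
Let $U$ be the linear map $(\zeta,V)\mapsto(Z,V)$, and write $\mathbf 1_*=\mathbf 1\{c=c_*\}$. Equations (9), (13) and (14) give
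$$
UQ_cU^\top=\begin{pmatrix}2\lambda q^{-3}\mathbf 1_*&k\lambda q^{-2}\mathbf 1_*\,v^\top\\ k\lambda q^{-2}\mathbf 1_*\,v&P_c\end{pmatrix},
\qquad P_c=\ell_c\mathbb I+H_c-(\mathbb E_cV)(\mathbb E_cV)^\top.
$$
By (11) and (12), the eigenvalues of $P_c$ lie in $[k\lambda/(2q),\,2k\lambda/q]$.

Outside the sink, the first row and column vanish. Thus $Q_c\succeq0$ and $Q_c\bar v=0$. At the sink, the Schur complement is nonnegative because
$$\frac{\|k\lambda q^{-2}v\|^2}{k\lambda/(2q)}=2\lambda q^{-3}.$$
Finally, $\|U^{-1}\|\le2$, so
$$\|Q_c\|\le4(2\lambda q^{-3}+2k\lambda/q)\le dB^{-2}.\qquad∎$$

### 3. Proof of Lemma V.3

Since $B\ge d^5$, we have $Q_c\preceq\tau^2\mathbb I$, so (3) is well defined. Given the pairs $(c,\xi)$, the contexts are fixed and the errors are independent. In an even round, the error is $\Gamma(b-\mathbb E[b\mid c]+\xi')$. It has mean zero and the public covariance $\Gamma(\Sigma_\circ+\tau^2\mathbb I)\Gamma$.

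Both $\xi$ and $\xi'$ have norm at most $2/d^2$. Assumption II.1 then follows from part 1 of Lemma V.2. In even rounds,
$$
\Delta_t=\tfrac\gamma2\big(\mu_c+\langle\bar v,\xi\rangle\big),\qquad z_t=\tfrac\gamma2\big(Z+\langle\bar v,\xi+\xi'\rangle\big). \tag{15}
$$
Part 3 of that lemma and $|\mu_c|\ge8$ give $z_t/\Delta_t\in[1/(40k),1.8]$. This is Assumption II.2 with $\kappa=40k$.

Each complete cycle of odd rounds contributes at least $\mathbb I/2$ to $\sum x_tx_t^\top$. By time $t\ge\sqrt T$, at least $t/(8d)$ cycles are complete. This gives Assumption II.3 with $\lambda_0=1/16$. ∎

### 4. Proof of Lemma V.4

**Simulation.** In an even round, draw the tag, signs and Gaussian vector from their public laws. Obtain $(\omega,\mathbf y)$ from Lemma V.1. At core tag $\iota$, draw the reward of action 1 with mean
$$\tfrac\gamma2\,\iota\,(9-K_\iota\mathbf y/\nu),$$
which lies in $[-1,1]$ for large $k$. At other tags, use $\gamma/2$ times the public conditional mean of $\mu_c$. By part 2 of Lemma V.2, this reproduces the simulated process with the class averaged out. Odd rounds are public.

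**Removing the truncation.** Given the class in the hard instance, the event that $\xi+\xi'\in E$ and action 1 has reward $\pm1$ has probability
$$
\tfrac12\,\mathbb E\Big[\Big(1\pm\tfrac\gamma2\big(\mu_c+\langle\bar v,\xi\rangle\big)\Big)\mathbf 1\{\xi+\xi'\in E\}\Big].
$$
Replace $G_1,G_2$ in this expression by exact Gaussian vectors. By Fact A.4 and Cauchy–Schwarz, its value changes by $e^{-\Omega(d)}$, uniformly in $E$.

For exact Gaussians, $\xi+\xi'=\tau G$, where $G$ is standard Gaussian and independent of the variables of Lemma V.2. Also, $\mathbb E[\xi\mid c,G]=Q_cG/\tau$. Deleting this conditional mean on the event $\|G\|>d$ changes the expression by another $e^{-\Omega(d)}$.

Define an intermediate process with the odd rounds of the hard instance. Its even rounds show $\Gamma(b+\tau G)$, and action 1 has mean
$$
\tfrac\gamma2\Big(\mu_c+\tau^{-1}\langle Q_c\bar v,G\rangle\mathbf 1\{\|G\|\le d\}\Big).
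$$
Its transcript, including the classes, is within total variation $Te^{-\Omega(d)}$ of that of the hard instance. Since $T$ is polynomial in $d$, expected action counts in the two processes differ by $o(1)$.

**Information in the remaining rewards.** The intermediate and simulated processes differ only in the reward of action 1, in two kinds of rounds:

- In sink rounds, the means differ by at most $d^5B^{-8}$. By (15), playing action 1 there costs at least $B^{-4}/20$ in the hard instance.
- In odd rounds, the means differ by at most $dB^{-6}/4$. Playing action 1 there costs at least $1/8$.

Let $R\le B^{12}/d^{11}$ be the expected regret. The chain rule and Fact A.3 bound the KL divergence of the intermediate transcript from the simulated one by
$$
\tfrac43\Big(d^{10}B^{-16}\cdot20B^4R+\tfrac1{16}d^2B^{-12}\cdot8R\Big)+o(1)=o(1).
$$
Pinsker's inequality completes the proof. ∎

### 5. Proof of Theorem V.1

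Suppose such an algorithm exists. By Lemma V.3 and $d\ge2^k$, its expected regret on the hard instance is at most $2d^{60C}B^{12-19\varepsilon}$ for large $k$. Since $B\ge d^{N/7}$, we can fix $N$, depending only on $C$ and $\varepsilon$, so that this is at most $B^{12}/d^{11}$.

For each coordinate $(j,u)$, count the rounds with core tag $-1$ in which $a_t=1$ and $\Phi_{j,u}=1$. Estimate $s_j$ by the vector $u$ with the largest count.

At core tag $-1$, the optimal action is 1 exactly on $A$. For the optimal policy, each count is binomial. Its mean is
$$n_A=\lfloor T/2\rfloor\,\beta\,32^{-k}\ge B^{18}/d^6$$
if $u=s_j$, and $n_A/32$ otherwise. By Chebyshev's inequality and a union bound, all counts are within $n_A/8$ of their means with probability at least $1-64d/n_A=1-o(1)$.

By (15), a wrong action on a core round costs at least $3B^{-6}$. The algorithm therefore takes at most $B^{18}/d^{11}$ such actions in expectation. By Markov's inequality, it takes fewer than $n_A/8$ with probability $1-o(1)$.

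On these events, the count of $s_j$ is at least $3n_A/4$, and every other count in block $j$ is below $n_A/3$. The estimate is thus correct with probability $1-o(1)$ on the hard instance. By Lemma V.4, the same holds in the simulated process, which can be generated from LPN samples.

The whole procedure takes time polynomial in $d$ and $T$, which is $2^{O(Nk)}=2^{O(\sqrt m)}$. If $m$ is not a square, first extend the secret with known random bits. This contradicts Assumption V.1. ∎
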